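# Short Proofs of No-Regret Learning in Partially-Informed Auctions

Claude

*Autonomous unpublished manuscript*

## Abstract

Guo, Jordan and Vitercik (2022) gave two regret bounds for a buyer who sees only a masked description of each item before deciding whether to pay its posted price. We give short, self-contained proofs of both. For a known item distribution and an $\ell$-bit SimHash mask on $[0,1]^d$, the $\mathcal O(\sqrt{Td\ell\log(T\ell/\delta)})$ bound for their algorithm follows from one identity and one counting argument. For an unknown distribution and an arbitrary mask with $n$ labels, we obtain their $\mathcal O(\sqrt{T(n\log(T/n)+\log(1/\delta))})$ bound from a deterministic rule: raise the acceptable price by a fixed step at every offer, and reset it to the average observed value after a purchase. The analysis consists of an arithmetic series, a telescoping sum and Hoeffding's lemma. It allows adversarial prices, and the rule takes constant time per round.

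## 1 Introduction

An advertising platform may tell an advertiser which group a user belongs to while withholding the user's features. The advertiser must then judge each price against the average value of the group, and can learn that average only by buying. Guo, Jordan and Vitercik (2022), henceforth GJV, modeled this as an online learning problem and gave $\tilde{\mathcal O}(\sqrt T)$ regret bounds in two settings.

Both of their arguments have several layers. The first imports a VC generalization bound, compares the true and learned masks label by label, and takes union bounds over labels and rounds. The second computes the VC dimension of a policy class and invokes a theorem of Beygelzimer et al. (2011), which in turn rests on Sauer's lemma, a Freedman-type inequality and the analysis of `Exp4.P`. A further argument is needed to maintain exponentially many weights in polynomial time.

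Yet the only quantity the buyer needs is one mean for each label. **Can both bounds be read directly from the errors in these means?** We show that they can, if the errors are summed rather than bounded one at a time.

### 1.1 Our results

GJV state two principal theorems, and we treat both.

1. **Known distribution, SimHash mask** (their Theorem 3.5). We prove the same bound for the same explore-then-commit algorithm. An identity shows that the *average* error in the means is at most twice the probability of mislabeling an item. Counting error sets then bounds that probability. The identity also replaces a label-by-label estimate of GJV that fails for rare labels (Remark 3.5).

2. **Unknown distribution, arbitrary mask** (their Theorems 4.3 and 4.4). We prove the same bound, including the factor $\log(T/n)$ and the additive dependence on $\log(1/\delta)$. Here the algorithm is simplified along with the proof; we do not reanalyze `Exp4.VC`. Prices need not be stochastic, so the result also improves on the $\tilde{\mathcal O}(T^{2/3}n^{1/3})$ bound that GJV give for adversarial prices.

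Table 1 lists the guarantees. No lemma of GJV, generalization theorem or bandit theorem is used to prove them.

| Item distribution | Prices | Mask | Regret |
|---|---|---|---|
| Known | Adversarial | SimHash, $[0,1]^d\to\{0,1\}^\ell$ | $\mathcal O(\sqrt{Td\ell\log(T\ell/\delta)})$ (Theorem 3.4) |
| Unknown | Stochastic or adversarial | Arbitrary, $\mathcal X\to[n]$ | $\mathcal O(\sqrt{T(n\log(T/n)+\log(1/\delta))})$ (Theorem 4.3) |

*Table 1. Each bound fails with probability at most $\delta$.*

### 1.2 Related work

**Learning to bid.** Weed, Perchet and Rigollet (2016) use upper confidence bounds to obtain expected regret $\mathcal O(\sqrt{T\log T})$ for a single label under adversarial prices. Running such a rule for each label, with a union bound over the confidence intervals, gives $\mathcal O(\sqrt{Tn\log(T/\delta)})$. That argument is short, but it multiplies $\log(1/\delta)$ by $n$ and so does not recover GJV's bound.

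**Bandits through regression.** The closest work to Section 4 is that of Foster and Rakhlin (2020), who build on Abe and Long (1999). The idea of bounding regret by cumulative squared estimation error comes from these papers. Indeed, Theorem 1 of Foster and Rakhlin, combined with an online least-squares algorithm, already yields the rate of our Theorem 4.3, adversarial prices included. Their reduction randomizes the action and uses martingale tail bounds to relate expected and realized errors. Our contribution is a deterministic substitute that holds on every sample path (Lemma 4.1).

An exploration bonus that grows with the time since an action was last tried goes back to Sutton (1990). Lemma 4.2 combines the follow-the-leader calculation for square loss (Cesa-Bianchi and Lugosi, 2006, Chapter 3) with an exponential moment bound, in the manner of Abbasi-Yadkori, Pál and Szepesvári (2012).

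**Learning halfspaces.** The estimate in Lemma 3.2 is classical (Blumer et al., 1989). We prove it by a moment version of the ghost-sample argument of Vapnik and Chervonenkis (1971). Claim 3.3 is a weak form of the count of Cover (1965), proved by sample compression (Littlestone and Warmuth, 1986).

## 2 Preliminaries

### 2.1 Setup

Items have distribution $\mathcal P$ on a set $\mathcal X$. The buyer's valuation is $v^*:\mathcal X\to[0,1]$, and the seller holds a mask $h:\mathcal X\to\mathcal Y$, unknown to the buyer, with $\mathcal Y$ finite. GJV allow values and prices in $[0,H]$, which multiplies every regret bound by $H$. Round $t\in[T]$ proceeds as follows.

1. The seller assigns a price in $[0,1]$ to each label. This choice may be random and may depend on the past.
2. A fresh item $\mathbf x_t\sim\mathcal P$ is drawn. The buyer sees its label $y_t=h(\mathbf x_t)$ and the corresponding price $p_t$.
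3. The buyer chooses $b_t\in\{0,1\}$. If $b_t=1$, the buyer observes $\mathbf x_t$ and $v_t=v^*(\mathbf x_t)$, and gains $v_t-p_t$.

Stochastic prices are a special case. Let $\mathcal F_t$ denote everything that happens before $\mathbf x_t$ is drawn. We write $z^+=\max(z,0)$ and $z^-=\max(-z,0)$. Logarithms inside $\mathcal O(\cdot)$ are taken to be at least $1$.

### 2.2 Regret and the optimal strategy

Let $\mu_y=\mathbb E[v^*(\mathbf x)\mid h(\mathbf x)=y]$. Throughout, a mean over a null set is defined to be $0$. Given $\mathcal F_t$ and $y_t$, a purchase has expected gain $\mu_{y_t}-p_t$. An oracle who knows $\mathcal P$ and $h$ therefore plays $s_t^*=\mathbb I(\mu_{y_t}>p_t)$. Define

$$
r_t=(\mu_{y_t}-p_t)(s_t^*-b_t)\in[0,1],\qquad
R_T=\sum_{t=1}^T r_t,\qquad
\bar R_T=\sum_{t=1}^T\mathbb E[r_t\mid\mathcal F_t].
$$

Section 3 bounds $\bar R_T$, as GJV do in that setting, and Section 4 bounds $R_T$. The choice does not affect the rates. Both sums, and the realized regret $\sum_t(v_t-p_t)(s_t^*-b_t)$, have GJV's expected regret as their mean. Any two of the three differ by a martingale with increments in $[-2,2]$. By the inequality of Azuma (1967), such a martingale exceeds $\sqrt{8T\ln(1/\delta)}$ at time $T$ with probability at most $\delta$, and both bounds in Table 1 absorb this term.

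Each algorithm below buys exactly when $p_t$ is at most some threshold $z_t$. Passing costs $(\mu_{y_t}-p_t)^+$ and buying costs $(p_t-\mu_{y_t})^+$, so

$$
r_t\le
\begin{cases}
(\mu_{y_t}-z_t)^+ & \text{if } b_t=0,\\
(z_t-\mu_{y_t})^+ & \text{if } b_t=1.
\end{cases}
\tag{1}
$$

## 3 Known Item Distribution

Here $\mathcal X=[0,1]^d$, and the buyer knows $\mathcal P$ and $v^*$. The mask is a SimHash function: $h(\mathbf x)=(\mathbb I(\mathbf w_j\cdot\mathbf x\ge0))_{j\in[\ell]}$ for unknown $\mathbf w_1,\dots,\mathbf w_\ell\in\mathbb R^d$. We state GJV's algorithm with the exploration length used in their proof. Their pseudocode lists a different length, which Appendix A treats.

> **Algorithm 1: Explore-then-Commit (GJV).** Set $m=\lceil\sqrt{Td\ell\ln(2T\ell/\delta)}\rceil$ and $\eta=m/T$.
>
> 1. Buy in each of the first $m$ rounds.
> 2. Find any SimHash function $\hat h$ that agrees with $h$ on $\mathbf x_1,\dots,\mathbf x_m$. Write $\hat\mu_y=\mathbb E_{\mathbf x\sim\mathcal P}[v^*(\mathbf x)\mid\hat h(\mathbf x)=y]$.
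> 3. In each later round, compute an estimate $z_t$ of $\hat\mu_{y_t}$ with accuracy $\eta$ and failure probability at most $\eta$. Buy if and only if $p_t\le z_t$.

For each bit, Step 2 amounts to solving the linear constraints

$$
\mathbf w\cdot\mathbf x_i\ge0\ \text{ if the bit of }\mathbf x_i\text{ is }1,\qquad
\mathbf w\cdot\mathbf x_i\le-1\ \text{ if it is }0.
\tag{2}
$$

A positive multiple of the true vector satisfies them.

Step 3 is numerical integration of known functions. Its accuracy requirement can be met for every $\mathcal P$, for instance by Monte Carlo averaging. GJV assume log-concavity in order to use the fast integration method of Lovász and Vempala (2006). The regret analysis depends only on the accuracy, and we make no new claim about the running time of this step.

**Regret analysis.** Let $\epsilon=\mathcal P(\hat h\ne h)$. We first show that $\epsilon$ controls the average error in the means.

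**Lemma 3.1.** $\displaystyle\sum_y\mathcal P(h=y)\,|\mu_y-\hat\mu_y|\le2\epsilon.$

*Proof.* Fix $\hat h$ and take expectations over $\mathbf x\sim\mathcal P$. The definition of $\hat\mu_y$ gives $\mathbb E[(v^*-\hat\mu_y)\,\mathbb I(\hat h=y)]=0$. Hence

$$
\mathcal P(h=y)(\mu_y-\hat\mu_y)=\mathbb E\Big[(v^*-\hat\mu_y)\big(\mathbb I(h=y)-\mathbb I(\hat h=y)\big)\Big].
$$

Take absolute values and sum over $y$, using $|v^*-\hat\mu_y|\le1$ and $\sum_y|\mathbb I(h=y)-\mathbb I(\hat h=y)|=2\,\mathbb I(h\ne\hat h)$. ∎

It remains to bound $\epsilon$.

**Lemma 3.2.** *Let $k=\lceil d\ell\ln(4m+1)+\ln(1/\delta)\rceil$. Then $\epsilon\le ek/m$ with probability at least $1-\delta$.*

*Proof.* We may assume $k\le m$, since $\epsilon\le1$. We need one count.

**Claim 3.3.** *SimHash functions label any $N$ points in at most $(2N+1)^{d\ell}$ ways.*

*Proof of Claim 3.3.* It suffices to treat one bit. Given an achievable labeling, let $\mathbf u$ be the shortest vector satisfying (2). Constraints that are slack at $\mathbf u$ remain slack nearby. So $\mathbf u$ is a local, and hence the unique global, minimizer of the Euclidean norm on the affine subspace defined by the tight constraints. This subspace is specified by at most $d$ of the $2N$ equations $\mathbf w\cdot\mathbf x_i=0$ and $\mathbf w\cdot\mathbf x_i=-1$. There are thus at most $(2N+1)^d$ possibilities for $\mathbf u$, and $\mathbf u$ determines the labeling. ∎

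Append $k$ fresh independent items to the $m$ exploration items. Call a $k$-subset of the $m+k$ positions *bad* if some SimHash function disagrees with $h$ at exactly those positions. By the claim, at most $(4m+1)^{d\ell}$ subsets are bad. By symmetry, all $k$-subsets have the same probability of being bad.

Given $\hat h$, the probability that it mislabels all $k$ fresh items is $\epsilon^k$. When this happens, the last $k$ positions form a bad set. Therefore

$$
\mathbb E[\epsilon^k]\le\frac{(4m+1)^{d\ell}}{\binom{m+k}{k}}\le(4m+1)^{d\ell}\Big(\frac km\Big)^k.
\tag{3}
$$

Markov's inequality gives $\Pr[\epsilon>ek/m]\le(4m+1)^{d\ell}e^{-k}\le\delta$. ∎

**Theorem 3.4.** *Except with probability $\delta$, Algorithm 1 satisfies*

$$
\bar R_T\le20m=\mathcal O\big(\sqrt{Td\ell\log(T\ell/\delta)}\big).
$$

*Proof.* Assume $m<T$, as otherwise $\bar R_T\le T\le m$. For $t>m$, inequality (1) gives $r_t\le|\mu_{y_t}-\hat\mu_{y_t}|+\eta$ when the integration succeeds, and $r_t\le1$ when it fails. By Lemma 3.1, $\mathbb E[r_t\mid\mathcal F_t]\le2\epsilon+2\eta$. Exploration costs at most $m$, so

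$$
\bar R_T\le3m+2T\epsilon.
\tag{4}
$$

Since $4m+1\le(2T)^2$, the integer $k$ in Lemma 3.2 is at most $3d\ell\ln(2T\ell/\delta)\le3m^2/T$. With probability at least $1-\delta$, the right side of (4) is therefore at most $(3+6e)m\le20m$. ∎

**Remark 3.5.** The averaging in Lemma 3.1 is necessary. GJV's Lemma 3.1 asserts that $|\mu_y-\hat\mu_y|=\tilde{\mathcal O}(d\ell/m)$ with high probability for each fixed $y$, but its proof uses unconditional probabilities where conditional ones are required.

For a counterexample, give the items $(1,0),(1,1),(0,1)$ masses $1-2m^{-2},m^{-2},m^{-2}$ and values $0,0,1$. The one-bit masks with vectors $(-2,1)$ and $(-1,2)$ have $\mu_1=1$ and $\mu_1=1/2$, respectively. With probability at least $1-2/m$, exploration sees only $(1,0)$, on which the masks agree. Under one of the two masks, $\hat\mu_1$ is therefore off by at least $1/4$ with probability at least $1/2-1/m$.

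## 4 General Masking Functions

Now let $\mathcal P$ be unknown and let $h:\mathcal X\to[n]$ be arbitrary.

### 4.1 Raise-and-Reset algorithm

For each label $y$, the buyer stores the number of purchases $k_y$, their average value $a_y$, and the number of offers $j_y$ since the last purchase.

> **Algorithm 2: Raise-and-Reset.** The input is a step size $\lambda>0$. All $k_y,a_y,j_y$ start at $0$. In round $t$, with $y=y_t$:
>
> 1. Set $j_y\leftarrow j_y+1$.
> 2. Buy if and only if $p_t\le z_t:=a_y+j_y\lambda$.
> 3. After a purchase, set $k_y\leftarrow k_y+1$, then $a_y\leftarrow a_y+(v_t-a_y)/k_y$ and $j_y\leftarrow0$.

### 4.2 Regret

Let $\Delta_t=\mu_{y_t}-a_{y_t}\in[-1,1]$, where the average is taken before the update in round $t$. The analysis passes through the total squared error at purchases,

$$
Q=\sum_{t=1}^T b_t\Delta_t^2.
$$

The first lemma uses no probability.

**Lemma 4.1.** *For every sequence of items and prices, $\displaystyle R_T\le\frac{3\lambda T}{2}+\frac{Q+n}{2\lambda}$.*

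*Proof.* Split the rounds of each label into *runs* by cutting after every purchase. Within a run of length $J$, the error is a constant $\Delta$, and the $j$-th threshold is $\mu_y-\Delta+j\lambda$. By (1), the passes in the run cost at most

$$
\sum_{j\ge1}(\Delta-j\lambda)^+\le\int_0^\infty(\Delta-u\lambda)^+\,du=\frac{(\Delta^+)^2}{2\lambda}.
$$

The purchase, if there is one, costs at most

$$
J\lambda+\Delta^-\le J\lambda+\frac\lambda2+\frac{(\Delta^-)^2}{2\lambda}.
$$

So the run costs at most $\frac32J\lambda+\Delta^2/(2\lambda)$. The lengths of all runs sum to $T$. Over the runs that end in a purchase, $\Delta^2$ sums to $Q$. Each label has at most one other run, and there $\Delta^2\le1$. ∎

The second lemma concerns only the running averages.

**Lemma 4.2.** *With probability at least $1-\delta$, $\;Q/2\le n\ln(1+2T/n)+\ln(1/\delta)$.*

*Proof.* Let $\xi_t=v_t-\mu_{y_t}$, and write $Q/2=A+M$, where

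$$
A=\sum_t b_t\big(\Delta_t^2+2\Delta_t\xi_t\big),\qquad
M=\sum_t b_t\big(-2\Delta_t\xi_t-\tfrac12\Delta_t^2\big).
$$

The sum $A$ telescopes. The $k$-th purchase of a label changes its error from $\Delta$ to $\Delta'=\Delta-(\Delta+\xi)/k$. Squaring and multiplying by $k$ gives

$$
\Delta^2+2\Delta\xi=(k-1)\Delta^2-k(\Delta')^2+\frac{(\Delta+\xi)^2}{k}.
$$

Over the purchases of one label, the first two terms on the right sum to at most $0$. Also $\Delta+\xi=v_t-a_y\in[-1,1]$. With $k_y$ denoting the final counts, we get

$$
A\le\sum_{y}\sum_{k=1}^{k_y}\frac1k\le\sum_y\ln(1+2k_y)\le n\ln(1+2T/n).
$$

The last two steps use $1/k\le\int_{k-1/2}^{k+1/2}du/u$, concavity of the logarithm, and $\sum_yk_y\le T$.

For $M$ we use the lemma of Hoeffding (1963): a mean-zero variable $\xi$ confined to an interval of length $1$ satisfies $\mathbb E[e^{s\xi}]\le e^{s^2/8}$ for all real $s$. Given $\mathcal F_t$ and $y_t$, the variable $\xi_t$ is of this kind, while $b_t$ and $\Delta_t$ are fixed. Taking $s=-2b_t\Delta_t$ shows that the exponential of the $t$-th term of $M$ has conditional mean at most $1$. Hence $\mathbb E[e^M]\le1$, and Markov's inequality gives $\Pr[M>\ln(1/\delta)]\le\delta$. ∎

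**Theorem 4.3.** *Let $K=n\ln(2+4T/n)+\ln(1/\delta)$ and $\lambda=\sqrt{2K/(3T)}$. Under stochastic or adversarial prices, except with probability $\delta$, Algorithm 2 satisfies*

$$
R_T\le\sqrt{6TK}=\mathcal O\Big(\sqrt{T\big(n\log(T/n)+\log(1/\delta)\big)}\Big).
$$

*Proof.* Since $1/2\le\ln2$, Lemma 4.2 gives $(Q+n)/2\le K$ with probability at least $1-\delta$. Lemma 4.1 then gives $R_T\le\frac32\lambda T+K/\lambda=\sqrt{6TK}$. ∎

### 4.3 Computational Complexity

Algorithm 2 stores three numbers per label and touches only those of the current label. Each round therefore takes $\mathcal O(1)$ arithmetic operations, compared with $\tilde{\mathcal O}(n+\sqrt{Tn})$ in GJV's Theorem 4.4.

## 5 Conclusion

Neither regret bound requires an accurate estimate for every label. With a known distribution, the errors need only be small on average, and their average is at most twice the mislabeling probability. With an unknown distribution, a rising threshold limits the cost of each error in terms of its square, and the squares are bounded by a telescoping sum and one exponential moment.

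Both algorithms choose their threshold without looking at the current price. The threshold can therefore serve as a bid in a second-price auction, an extension that GJV raise. The same bounds hold when the highest competing bid is generated as the price is in Section 2.1. Our proofs do not cover competitors whose bids carry information about the item beyond its label.

## A Additional Proofs for Section 3

Theorem 3.4 does not depend on this appendix. Here we treat the exploration length in GJV's pseudocode, $m=\lceil\sqrt{4Td\ell\ln(\ell/\delta)}\rceil$, which has no $T$ inside the logarithm. The bound holds for this length too, once the linear program breaks ties suitably.

**Proposition A.1.** *Let $\delta\le1/2$ and run Algorithm 1 with this $m$. For each bit, let Step 2 return the solution of (2) that minimizes $(\|\mathbf w\|_1,w_1,\dots,w_d)$ lexicographically, which takes $d+1$ linear programs. Then $\bar R_T=\mathcal O(\sqrt{Td\ell\log(\ell/\delta)})$ with probability at least $1-\delta$.*

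*Proof.* Only the count in (3) changes. We combine the Helly argument of Calafiore and Campi (2005) with the constraint-removal argument of Matoušek (1995).

Let $k=\lceil\ln(1/\delta)\rceil$ and append $k$ fresh items as before. For $S\subseteq U=[m+k]$, let $g_S$ be the mask computed from the items in $S$. We first find $B(S)\subseteq S$ of size at most $d\ell$ such that $g_{S'}=g_S$ whenever $B(S)\subseteq S'\subseteq S$.

For one bit, the vectors that strictly precede the optimum form a convex set $C$ containing no feasible point. Helly's theorem says that a finite family of convex sets in $\mathbb R^d$ with empty intersection has a subfamily of at most $d+1$ sets with empty intersection. Apply it to $C$ and the constraints. The subfamily must include $C$, because the constraints are feasible. Thus at most $d$ constraints force the optimum. Taking the union over bits gives $B(S)$.

Now call a $k$-set $I\subseteq U$ *bad* if $g_{U\setminus I}$ mislabels every item in $I$. If $I$ is bad and $J\subsetneq I$, then $g_{U\setminus J}$ is correct on $I\setminus J$ and so differs from $g_{U\setminus I}$. Hence $B(U\setminus J)$ meets $I\setminus J$. Every bad set can therefore be built from $J=\emptyset$ in $k$ steps, each adding an element of $B(U\setminus J)$. So there are at most $(d\ell)^k$ bad sets.

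As in (3), $\mathbb E[\epsilon^k]\le(d\ell k/m)^k$, and so $\epsilon\le ed\ell k/m$ with probability at least $1-\delta$. Since $k\le3\ln(\ell/\delta)$, we have $Td\ell k\le m^2$. Inequality (4) now gives $\bar R_T\le(3+2e)m$. ∎

**Remark A.2.** For this exploration length and general $\mathcal P$, some restriction on the solver is needed. The reason is the familiar coupon-collector obstruction for consistent learners (see Auer and Ortner, 2007).

Take $d=3$, $\ell=1$, $\delta=1/2$ and $h\equiv1$, so that $m=\Theta(\sqrt T)$. Let $\mathcal P$ be uniform on an even number $N\sim2m/\ln m$ of points of a circle in the face $x_3=1$. Give half of them value $1$ and the rest value $0$. The expected number of points of value $1$ missed during exploration is $\frac N2(1-\frac1N)^m\to\infty$. The misses are negatively correlated, so by Chebyshev's inequality some such point is missed with probability tending to $1$.

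A consistent separator may cut off that point alone, giving $\hat\mu_1=\frac12-\frac1{2(N-1)}$. At the constant price $\frac12-\frac1{4N}$, a buyer who integrates exactly then passes in every later round. The regret is $(T-m)/(4N)=\Omega(\sqrt T\log T)$.
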